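\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ud}{\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\W}{\mathbf W}
\newcommand{\M}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\def\P{{\mathbb P}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A SHANNON FORMULA FOR SEQUENTIAL ESTIMATION\\ WITH CONTROL AND DISCRETIONARY STOPPING}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A random vector in $\R^n$ is observed in white noise, along a direction and up to a time that are both chosen sequentially. Suppose that its mean-square length is at most $nP$ and that the expected energy of the control is at most $nT$, and put $s=PT$. We show that the observations carry at most $nC(s)$ nats of information about the vector, where $C(s)=\frac12\sqrt s$ for $s\le1$ and $C(s)=\frac12\log\big(e(1+s)/2\big)$ for $s\ge1$. We show also that suitable priors and controls approach this bound as $n\to\infty$. Thus $C(s)$, which exceeds $\frac12\log(1+s)$, is the capacity of the Gaussian channel whose receiver controls the observations. We deduce the limiting least-squares error for an optimally encoded Gaussian vector.
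\end{abstract}

\section{Introduction and Summary}

A vector $X$ with $n$ unknown components is hidden behind white noise. We may look at it along one direction at a time, change direction in the light of what we have seen, and stop when we please. What we pay for is the energy spent on looking. {\it How much can be learned about $X$ in this way, and how much of that is owed to the freedom to control and to stop?}

To be specific, we observe the scalar process
\begin{equation}\label{Y}
Y(t)=\int_0^t\langle u(r),X\rangle\,\ud r+W(t),\qquad 0\le t<\infty,
\end{equation}
where $W(\cdot)$ is a Wiener process independent of $X$. The control $u(\cdot)$ takes values in the unit ball of $\R^n$. Both it and the termination time $\tau$ are based on the filtration $\mathbb F=(\F(t))$ of $Y(\cdot)$. We impose the constraints
\begin{equation}\label{constraints}
\E|X|^2\le nP,\qquad \E\int_0^\tau|u(t)|^2\,\ud t\le nT,
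\end{equation}
and ask how large the mutual information $I(X;\F(\tau))$ can be.

For $n=1$, \eqref{Y} is the model of \textsc{Ekstr\"om \& Karatzas} \cite{EK}. They show that a control with quadratic cost amounts to a change of clock, so that only the stopping rule matters. In higher dimensions the direction matters too. If every coordinate is simply watched for $T$ units of time, the largest information per coordinate is given by \textsc{Shannon}'s formula $\frac12\log(1+s)$, with $s=PT$, and is attained by a Gaussian prior. For that prior no control and no stopping rule does better. We shall see that other priors do, and by exactly how much.

\subsection{Preview}

Define
\begin{equation}\label{C}
C(s):=\begin{cases}\ \frac12\sqrt s\,,&0<s\le1,\\[1mm]
\ \frac12\log(1+s)+\frac12\log\frac e2\,,&s\ge1.\end{cases}
\end{equation}
Our main result, Theorem \ref{main}, has two parts. First, $I(X;\F(\tau))\le nC(PT)$ holds in every dimension, for every prior, control and stopping time that satisfy \eqref{constraints}. Secondly, this bound is sharp as $n\to\infty$, when the prior is optimized along with the control. For large $s$, therefore, sequential control is worth exactly as much as multiplying the signal-to-noise ratio by $e/2$.

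Theorem \ref{ls} is the least-squares form of this statement. Let a standard Gaussian vector in $\R^n$ be encoded into $X$ as well as possible. The least mean-square error per coordinate then tends to $e^{-2C(s)}$. For $s\ge1$ this is $2/e$ times the \textsc{Kalman--Bucy} error $1/(1+s)$.

The upper bound is proved in section \ref{sec3}, by applying a concave function to the posterior covariance matrix. That proof shows what equality demands. There is a critical level $\alpha$, and the largest posterior variance must be brought down to $\alpha$ and then {\it stay} there until almost no variance is left in any direction. But observing a Gaussian vector along a direction lowers its variance in that direction. The prior must therefore keep gathering the leftover variance into new directions.

Sections \ref{sec4} and \ref{sec5} construct such priors. A weak observation of $(X-m)(X-m)^\top$, where $m$ is the current posterior mean, spreads out the eigenvalues of the covariance without changing their sum. It is not available to us, and the prior cannot depend on $m$. We show in section \ref{sec4} that it can nevertheless be read off the Hessian of a random polynomial built into the prior, at a price in information. In section \ref{sec5} we use a fixed-point argument to find a self-similar regime in which these Hessians repay almost all of their price. The theorems follow in section \ref{sec6}, and section \ref{sec7} treats the \textsc{Gauss} and \textsc{Bernoulli} priors.

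\subsection{Related Work}

The scalar model, its weak formulation, and the balance between posterior variance and observation energy come from \cite{EK} and its predecessor \cite{EKV}. Those papers minimize a least-squares cost for a given prior.

In discrete time, \eqref{Y} is known as adaptive sensing. \textsc{Arias-Castro, Cand\`es \& Davenport} \cite[\S1.3]{ACD} point out the difficulty of bounding the mutual information uniformly over adaptive designs. They also explain why the classical result that feedback does not increase capacity (see \cite{KZZ}) is of no help, and they obtain their bounds on sparse estimation by another route. The closest inequality known to us is that of \textsc{Aras, Lee, Pananjady \& Courtade} \cite[Theorem 2]{ALPC}. It covers general parametric families but requires a log-concave prior. Here it bounds the information per coordinate by $\sqrt s$ for $s\le1$, and by $\frac12\log(e^2s)$ for $s\ge1$. Adaptive receivers have also been studied in optical communication \cite{B,TG}, under different constraints; we make no claim about those models.

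Several of our tools are borrowed. Trace functions of the posterior covariance are standard in \textsc{Eldan}'s stochastic localization \cite{E}. Observing along the direction of largest posterior variance is a familiar heuristic \cite{JXC}. Reading the Hessian of a random polynomial along a path with orthogonal increments is the idea of \textsc{Subag} \cite{S}, who used it to find ground states of spin glasses. Lemma \ref{noise} is a form of the subordination property of semicircular perturbations \cite{Bi}. The transfer of exponentially rare events between a planted and an unplanted model is in the spirit of \cite{AC}.

\section{The Model}\label{sec2}

We use the weak formulation of \cite{EK}, on the canonical space. Under a reference measure, $Y(\cdot)$ is a Brownian motion with filtration $\mathbb F$, and $X$ is an independent square-integrable vector with law $\bm\mu$. A control is an $\mathbb F$-progressively measurable process with $|u(\cdot)|\le1$. It determines a measure $\P$ through the densities
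\[
\exp\Big(\int_0^t\langle u(r),X\rangle\,\ud Y(r)-\frac12\int_0^t\langle u(r),X\rangle^2\,\ud r\Big),\qquad 0\le t<\infty .
\]
Under $\P$, the vector $X$ has law $\bm\mu$ and \eqref{Y} holds. We call $A(t):=\int_0^t|u(r)|^2\ud r$ the {\it energy}. Logarithms are natural.

Observations can be made in batches. Given a matrix $B\succeq0$, we point the control along each vector of an orthonormal eigenbasis of $B$, for a time equal to the eigenvalue. This is equivalent to observing
\begin{equation}\label{batch}
B^{1/2}X+\text{a standard Gaussian vector},\qquad\text{at an energy of }\tr B .
\end{equation}

\subsection{The Problem}

For $P,T>0$, let $\mathcal C_n(P,T)$ be the supremum of $I(X;\F(\tau))/n$ over all priors, controls and $\mathbb F$-stopping times that satisfy \eqref{constraints}. By Brownian scaling it depends on $P$ and $T$ only through $s=PT$. We seek its limit as $n\to\infty$.

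For comparison, suppose $u(\cdot)$ and $\tau$ are deterministic, so that we observe a single batch. In an eigenbasis of $B$ the information is at most $\frac12\sum_i\log(1+P_iT_i)$, where the $T_i$ are the eigenvalues and the $P_i$ the variances. Equality holds for independent Gaussian coordinates, and $\sum_i\sqrt{P_iT_i}\le n\sqrt s$. Taking the concave envelope of $x\mapsto\frac12\log(1+x^2)$, we find the limiting value
\begin{equation}\label{C0}
C_0(s)=\max_{0<p\le1}\ \frac p2\,\log\Big(1+\frac s{p^2}\Big).
\end{equation}
This equals $(0.402\ldots)\sqrt s$ up to $s=3.92\ldots$, and $\frac12\log(1+s)$ beyond. In particular $C_0<C$ everywhere.

\subsection{A Least-Squares Criterion}

Let $\Theta$ be a standard Gaussian vector in $\R^n$, and let $X=\varphi(\Theta)$ for a measurable map $\varphi:\R^n\to\R^n$ of our choosing. We denote by $\mathcal D_n(P,T)$ the infimum of
\[
\frac1n\,\E\,\big|\Theta-\E[\Theta\,|\,\F(\tau)]\big|^2
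\]
over all $\varphi$, $u(\cdot)$ and $\tau$ that satisfy \eqref{constraints}.

\section{Filtering Theory and the Upper Bound}\label{sec3}

Let $\widehat X(t)$ and $\Sigma(t)$ be the mean and covariance matrix of $X$ given $\F(t)$. The innovation process $\widehat W(\cdot)=Y(\cdot)-\int_0^\cdot\langle u,\widehat X\rangle\ud r$ is a Brownian motion. By the filtering equations \cite[Chapter 8]{LS}, we have $\ud\widehat X=\Sigma u\,\ud\widehat W$, and the martingale $\E[XX^\top|\F(t)]$ is continuous. Consequently
\begin{equation}\label{cov}
\Sigma(t)+\int_0^t\Sigma uu^\top\Sigma\,\ud r\quad\text{is a continuous local martingale.}
\end{equation}
We use also the formula of \textsc{Kadota, Zakai \& Ziv} \cite{KZZ}: in a white Gaussian channel with feedback and a square-integrable input, the information is half the integrated mean-square filtering error of the input. Applied to the control switched off at $\tau$, it reads
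\begin{equation}\label{KZZ}
I(X;\F(\tau))=\frac12\,\E\int_0^\tau u^\top\Sigma u\,\ud t .
\end{equation}

For $\alpha>0$, put
\[
f_\alpha(\lambda):=\frac\lambda{2\alpha}\quad(\lambda\le\alpha),\qquad
f_\alpha(\lambda):=\log\frac\lambda\alpha+\frac\alpha{2\lambda}\quad(\lambda\ge\alpha).
\]
This function is increasing, concave and of class $C^2$, and it satisfies
\begin{equation}\label{fineq}
\lambda^2f_\alpha'(\lambda)\ge\lambda-\frac\alpha2\,,\qquad\text{with equality exactly when }\lambda\ge\alpha .
\end{equation}

\begin{proposition}\label{upper}
For every square-integrable prior, every control and stopping time, and every $\alpha>0$,
\begin{equation}\label{up}
2I(X;\F(\tau))\le\tr f_\alpha\big(\Sigma(0)\big)+\frac\alpha2\,\E A(\tau).
\end{equation}
In particular, $\mathcal C_n(P,T)\le C(PT)$ for every $n$.
\end{proposition}

\begin{proof}
The function $\tr f_\alpha$ is concave and of class $C^2$ on symmetric matrices, with gradient $f_\alpha'(\Sigma)$ at $\Sigma$. By \eqref{cov} and \textsc{It\^o}'s rule,
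\[
\tr f_\alpha\big(\Sigma(t)\big)+\int_0^tu^\top\Sigma^2f_\alpha'(\Sigma)\,u\,\ud r
\]
is a non-negative local supermartingale. The expectation of the integral up to $\tau$ is therefore at most $\tr f_\alpha(\Sigma(0))$. Now \eqref{fineq} and \eqref{KZZ} give \eqref{up}.

Under \eqref{constraints}, concavity bounds the right side of \eqref{up} by $n(f_\alpha(P)+\alpha T/2)$. This equals $2nC(s)$ if we take $\alpha=\sqrt{P/T}$ when $s\le1$, and $\alpha=2P/(1+s)$ when $s\ge1$.
\end{proof}

By scaling, it suffices to prove the matching lower bound when this choice of $\alpha$ equals $1$. With $\beta:=P\wedge1$, this means
\begin{equation}\label{norm}
T=\beta+\frac1\beta-\frac1P\,,\qquad 2C(PT)=\beta+\log\frac P\beta\,.
\end{equation}
As $P$ ranges over $(0,\infty)$, so does $PT$.

\section{Reformulation}\label{sec4}

We now reduce the construction of a prior and a control to that of a random matrix recursion. All limits in this section are taken as a parameter $N$ tends to infinity. An event is {\it overwhelming} if its complement has probability at most $e^{-cN}$, for some $c>0$ and all large $N$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the \textsc{Hilbert--Schmidt} norm.

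The coordinates of a Euclidean space are divided into a fixed finite number of {\it groups} $a,b,\ldots$, whose sizes divided by $N$ have positive finite limits. Some groups are {\it visible} and the others {\it hidden}. The vector $X$ will be the visible part of a Gaussian vector $Z$. Let $\Pi^a$ be the projection onto group $a$, let $z^a=\Pi^az$, and set
\[
q(z,z'):=\Big(\frac{\langle z^a,z'^a\rangle}N\Big)_a\,,\qquad
\M(Q):=\Big(\frac{\tr(\Pi^aQ^{-1})}N\Big)_a\,.
\]
Let $\theta=(\theta^{ab})$ be a symmetric array with non-negative entries. A {\it $\theta$-noise} is a symmetric centered Gaussian matrix whose entries on and above the diagonal are independent, with variance $(1+\delta_{ij})\theta^{ab}/N$ for $i\in a$, $j\in b$. Its law is invariant under rotations within groups. We write $\theta\circ B$ for the matrix $B$ with block $(a,b)$ multiplied by $\theta^{ab}$, and put
\[
D(\theta,M):=\sum_{a,b}\theta^{ab}M^b\,\Pi^a,\qquad \theta[M,M']:=\sum_{a,b}\theta^{ab}M^aM'^b .
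\]
A {\it floor} is a matrix $\Gamma=\sum_a\gamma^a\Pi^a$, with numbers $\gamma^a>0$ that do not depend on $N$.

\subsection{Perturbations That Preserve the Variance}

\begin{lemma}\label{noise}
Let $\W$ be a $\theta$-noise, independent of the symmetric matrix $Q$. Suppose that $\M(Q)\to M$ in probability, and that for some floor $\Gamma$ we have $Q\succeq\Gamma$ and $\pm\W\preceq\Gamma/2$ with probability tending to one. Then $Q':=Q+D(\theta,M)-\W$ satisfies, in probability,
\[
\M(Q')\to M,\qquad \frac1N\log\frac{\det Q'}{\det Q}\to\frac12\,\theta[M,M].
\]
\end{lemma}

\begin{proof}
Realize $\W$ as the value at $t=1$ of a matrix Brownian motion $\W(t)$. Put $Q(t)=Q+tD(\theta,M)-\W(t)$, and stop when $\pm\W(t)\preceq\Gamma/2$ first fails. By \textsc{L\'evy}'s maximal inequality, this happens before $t=1$ with vanishing probability. Until then, $\Sigma=Q(t)^{-1}$ is bounded in norm. With $M_t=\M(Q(t))$ we have $\ud\W\,\Sigma\,\ud\W=\big(D(\theta,M_t)+N^{-1}\theta\circ\Sigma\big)\ud t$, so
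\begin{align*}
\ud\Sigma&=\Sigma\big(D(\theta,M_t-M)+N^{-1}\theta\circ\Sigma\big)\Sigma\,\ud t+\Sigma\,\ud\W\,\Sigma,\\
N^{-1}\ud\log\det Q(t)&=\big(\theta[M,M_t]-\tfrac12\theta[M_t,M_t]+O(N^{-1})\big)\ud t-N^{-1}\tr(\Sigma\,\ud\W).
\end{align*}
The drift of $M_t$ is $O(|M_t-M|+N^{-1})$. The martingale parts of $M_t$ and of the second line have quadratic variation $O(N^{-2})$. \textsc{Gronwall}'s inequality gives $\sup_t|M_t-M|\to0$ in probability, and both claims follow.
\end{proof}

\subsection{Plans}

A {\it plan} with $K$ steps is a recursion
\begin{equation}\label{rec}
Q_k'=Q_k+D(\theta_k,M_k)-V_k,\qquad Q_{k+1}=Q_k'+B_k,\qquad 0\le k<K,
\end{equation}
driven by symmetric matrices $V_k$. The initial matrix $Q_0$ is deterministic and positive definite. The number $K$, the arrays $\theta_k$ and the vectors $M_0,\ldots,M_K$ do not depend on $N$. The matrix $B_k\succeq0$ is a measurable function of $Q_k'$ and is supported on the visible coordinates. The recursion is abandoned if some $Q_k'$ is not positive definite.

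In the {\it rehearsal} of a plan, the $V_k$ are independent $\theta_k$-noises. We call the plan {\it admissible, with energy $\mathcal E$ and yield $\mathcal Y$,} if there are floors $\Gamma_k$ such that for every $\delta>0$ the following are overwhelming in the rehearsal:
\begin{gather}
Q_k\succeq\Gamma_k,\quad|\M(Q_k)-M_k|\le\delta\quad(k\le K),\qquad\pm V_k\preceq\Gamma_k/2\quad(k<K),\label{adm1}\\
\frac1N\sum_k\tr B_k\le\mathcal E+\delta,\qquad\frac1N\log\frac{\det Q_K}{\det Q_0}\ge\mathcal Y-\delta.\label{adm2}
\end{gather}
By Lemma \ref{noise} and $B_k\succeq0$, each coordinate of $q_k:=M_0-M_k$ is then non-decreasing in $k$.

An everywhere convergent power series $\xi$ in the variables $(q^a)$ {\it supplies} the plan if its coefficients are non-negative and
\begin{equation}\label{supply}
\sum_{j\le k}\theta_j^{ab}\le\partial_a\partial_b\,\xi(q_k)\qquad\text{for all }a,b\text{ and }k<K .
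\end{equation}

\subsection{From a Plan to a Control}

In the next result, the observer is told a random vector $U$ before observation starts. In effect, the prior is the conditional law of $X$ given $U$.

\begin{proposition}\label{realize}
Let an admissible plan be supplied by $\xi$, and let $X$ be the visible part of $Z\sim\mathcal N(0,Q_0^{-1})$. For every $\delta>0$ and all large $N$ there is a random vector $U$, with $(Z,U)$ independent of the observation noise, and a rule for choosing batches in terms of $U$ and of the earlier observations, such that the energy never exceeds $N(\mathcal E+\delta)$ and the observations $Y$ satisfy
\[
2I(X;Y\,|\,U)\ge N\big(\mathcal Y-\xi(M_0)-\delta\big).
\]
\end{proposition}

\begin{proof}
We may assume that $\xi$ is a polynomial. Indeed, truncating the series far out and multiplying by a number slightly larger than one preserves \eqref{supply}, and changes $\xi(M_0)$ as little as we wish.

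Taking a direct sum of tensor products of the $z^a$, one for each monomial, we obtain a polynomial map $\Phi$ with $\langle\Phi(z),\Phi(z')\rangle=N\xi(q(z,z'))$. Let $U$ consist of $\Phi(Z)+U_0$, where $U_0$ is an independent standard Gaussian vector, together with independent Gaussian variables for the observer's private use. The covariance of $Z$ is bounded, so $q(Z,Z)\to M_0$ in every $L^p$. Thus
\begin{equation}\label{price}
2I(Z;U)\le\E|\Phi(Z)|^2=N\big(\xi(M_0)+o(1)\big).
\end{equation}
The observer knows the polynomial
\[
H(z):=\langle\Phi(Z)+U_0,\Phi(z)\rangle=N\xi(q(z,Z))+H_0(z),\qquad H_0(z):=\langle U_0,\Phi(z)\rangle .
\]

The observer starts from $m_0=0$. At step $k$, a matrix $V_k$ is extracted from $H$ as described below and fed into \eqref{rec}. Then the batch $y_k=B_k^{1/2}Z+\text{noise}$ of \eqref{batch} is observed, and
\[
m_{k+1}:=Q_{k+1}^{-1}\big(Q_k'm_k+B_k^{1/2}y_k\big).
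\]
Put $e_k=Z-m_k$, and let $\mathcal O_k=(V_j,y_j)_{j<k}$ be the record before step $k$. We ignore the limit on the energy until Step 4.

\smallskip\noindent
{\it Step 1: Reading the Hessian.} In each group, apply the \textsc{Gram--Schmidt} procedure to $m_1^a,m_2^a,\ldots$. This gives orthonormal vectors $v_1^a,v_2^a,\ldots$; in degenerate cases the next vector is chosen in any measurable way. Put
\[
z_k:=\sum_{j=1}^k\sum_a\sqrt{N(q_j^a-q_{j-1}^a)}\;v_j^a,\qquad\text{so that}\quad q(z_j,z_k)=q_{j\wedge k}.
\]
Let $L_k$ be the projection onto the orthogonal complement of all the $v_j^a$ with $j\le k$. Both $z_k$ and $L_k$ are functions of $\mathcal O_k$. At step $k$ the observer computes
\[
\Delta_k:=L_k\big(\nabla^2H(z_k)-\nabla^2H(z_{k-1})\big)L_k .
\]
Here, and in the rest of this step, terms with index $-1$ are omitted.

Suppose that the directions $x,x'$ are orthogonal to $z'$ within every group. Differentiating the covariance $N\xi(q(z,z'))$ of $H_0$ gives, for all directions $w,w'$,
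\[
\E\big[x^\top\nabla^2H_0(z)x'\cdot w^\top\nabla^2H_0(z')w'\big]
=\frac1N\sum_{a,b}\partial_a\partial_b\xi(q(z,z'))\big(\langle x^a,w^a\rangle\langle x'^b,w'^b\rangle+\langle x^a,w'^a\rangle\langle x'^b,w^b\rangle\big).
\]
The right side is the covariance of a $\nabla^2\xi(q(z,z'))$-noise. For fixed points $z_0,\ldots,z_k$, it follows that the part of $\Delta_k$ coming from $H_0$ is uncorrelated with $\nabla^2H_0(z_j)$ for every $j<k$. It also follows that this part has the law of $L_k\W L_k$, where $\W$ is a $\vartheta_k$-noise and
\[
\vartheta_k:=\nabla^2\xi(q_k)-\nabla^2\xi(q_{k-1}).
\]
Given $Z$, the observer's past depends on $U_0$ only through successively chosen linear functionals, namely entries of $\Delta_0,\ldots,\Delta_{k-1}$. Conditionally on $Z$ and this past, the component of $U_0$ orthogonal to those functionals is still standard Gaussian. So the conditional law of $\Delta_k$ is that of
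\[
N^{-1}\,\widehat\vartheta_k\circ(L_kZ)(L_kZ)^\top+L_k\W L_k,\qquad
\widehat\vartheta_k:=\nabla^2\xi(q(z_k,Z))-\nabla^2\xi(q(z_{k-1},Z)).
\]
The observer {\it completes} $\Delta_k$ by adding $\W'-L_k\W'L_k$, where $\W'$ is a private $\vartheta_k$-noise. The noise in the result is a full $\vartheta_k$-noise, independent of $Z$ and of the past.

By \eqref{supply}, there are non-negative symmetric arrays $\vartheta_{jk}$, $j\le k$, with $\sum_j\vartheta_{jk}=\theta_k$ and $\sum_k\vartheta_{jk}\le\vartheta_j$. A Gaussian variable of known variance can be split, by means of a private Brownian bridge, into independent pieces that share its mean and variance in given proportions. The observer splits each entry of the completed $\Delta_j$ in the proportions $\vartheta_{jk}^{ab}/\vartheta_j^{ab}$ (with $0/0=0$), and saves piece $k$ for step $k$. The noises in all the pieces are independent of each other and of $Z$, and piece $k$ is not used in forming $\mathcal O_k$.

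At step $k$, the observer adds up the pieces saved for it, multiplies by $L_k$ on both sides, and completes again. The result is
\begin{equation}\label{Vk}
V_k=\widehat F_k+\W_k,\qquad\widehat F_k:=N^{-1}\,\widehat\theta_k\circ(L_kZ)(L_kZ)^\top,\qquad
\widehat\theta_k^{ab}:=\sum_{j\le k}\frac{\vartheta_{jk}^{ab}}{\vartheta_j^{ab}}\,\widehat\vartheta_j^{ab}.
\end{equation}
Here $\W_k$ is a $\theta_k$-noise independent of $(Z,\mathcal O_k)$, and $\widehat F_k$ is a function of $(Z,\mathcal O_k)$.

\smallskip\noindent
{\it Step 2: A Gaussian comparison.} Let $\phi_Q$ be the density of $\mathcal N(0,Q^{-1})$. We define a sub-probability law $\mathbb Q_k$ for $(\mathcal O_k,Z)$ as follows. Successively for $j<k$, the matrix $V_j$ is a fresh $\theta_j$-noise, and $y_j$ is drawn from $\mathcal N\big(B_j^{1/2}m_j,\ \Id+B_j^{1/2}(Q_j')^{-1}B_j^{1/2}\big)$. At the end, $Z$ is drawn from $\mathcal N(m_k,Q_k^{-1})$. Abandoned runs are discarded. Under $\mathbb Q_k$ the matrices evolve as in the rehearsal.

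On runs that are not abandoned, the true law of $(\mathcal O_k,Z)$ has a density $\exp(\mathcal L_k)$ with respect to $\mathbb Q_k$. The passage from $(m_k,Q_k')$ to $(m_{k+1},Q_{k+1})$ is the exact \textsc{Bayes} update of a Gaussian law, so it contributes nothing to this density. Hence $\mathcal L_0=0$ and
\begin{equation}\label{LR}
\mathcal L_{k+1}-\mathcal L_k=\log\frac{\phi_{Q_k}(e_k)}{\phi_{Q_k'}(e_k)}+\langle\widehat F_k,V_k\rangle_*-\frac12\langle\widehat F_k,\widehat F_k\rangle_*\,.
\end{equation}
Here $\langle F,V\rangle_*=\frac N2\sum_{i,j}F_{ij}V_{ij}/\theta_k^{ab}$, summed over the blocks where $\theta_k^{ab}>0$.

\smallskip\noindent
{\it Step 3: Induction.} We claim that, under the true law, the run reaches $Q_k$ with probability tending to one, and $\mathcal L_k=o(N)$. Throughout this step, estimates hold in probability under the true law.

Assume the claim for all indices up to $k$. An event whose $\mathbb Q_k$-measure is at most $e^{-cN}$ has true probability at most $o(1)+\P(\mathcal L_k>cN/2)+e^{-cN/2}$, which tends to zero. We apply this to \eqref{adm1}, and to the concentration of linear and quadratic forms of $e_k$. Under $\mathbb Q_k$ and given $\mathcal O_k$, this vector has law $\mathcal N(0,Q_k^{-1})$. We obtain
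\begin{equation}\label{conc}
Q_k\succeq\Gamma_k,\qquad\M(Q_k)\to M_k,\qquad q(e_k,e_k)\to M_k,\qquad\langle e_k,v_j^a\rangle=o(\sqrt N)\quad(j\le k),
\end{equation}
and likewise for smaller indices.

The vector $m_k$ lies in the span of the $v_j^a$, $j\le k$. So \eqref{conc} gives $L_kZ=e_k+o(\sqrt N)$, $q(m_k,e_k)\to0$ and $q(m_k,m_k)\to q_k$. Moreover, $m_k-m_{k-1}=e_{k-1}-e_k$ has components $o(\sqrt N)$ along $v_j^a$ for $j<k$, and a non-negative component along $v_k^a$. It follows inductively that $z_k=m_k+o(\sqrt N)$. Thus $q(z_j,Z)\to q_j$ for $j\le k$, and $\widehat\theta_k\to\theta_k$. Therefore
\begin{equation}\label{F}
\|\widehat F_k-F_k\|_2\to0,\qquad\text{where}\quad F_k:=N^{-1}\theta_k\circ e_ke_k^\top .
\end{equation}

For every vector $x$,
\[
x^\top F_kx\le\frac1N\sum_{a,b}\theta_k^{ab}|x^a||e_k^b|\,|x^b||e_k^a|\le\frac1N\sum_{a,b}\theta_k^{ab}|x^a|^2|e_k^b|^2 .
\]
That is, $F_k\preceq D(\theta_k,q(e_k,e_k))$. By \eqref{Vk}, \eqref{conc} and \eqref{F}, we get $Q_k'\succeq Q_k-\W_k-o(1)\Id\succeq\Gamma_k/4$, so the run is not abandoned at this step.

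The matrix $\widehat F_k$ has bounded rank and norm, so it affects $\log\det Q_k'$ only by $O(1)$. Lemma \ref{noise} then gives
\begin{align*}
\log\frac{\phi_{Q_k}(e_k)}{\phi_{Q_k'}(e_k)}
&=-\frac N4\theta_k[M_k,M_k]+\frac12e_k^\top\big(D(\theta_k,M_k)-V_k\big)e_k+o(N)\\
&=\frac N4\theta_k[M_k,M_k]-\frac12e_k^\top V_ke_k+o(N).
\end{align*}
Replacing $\widehat F_k$ by $F_k$ in the last two terms of \eqref{LR}, with $V_k$ held fixed, lowers their sum by
\[
\langle\widehat F_k-F_k,\W_k\rangle_*+\tfrac12\langle\widehat F_k-F_k,\widehat F_k-F_k\rangle_*\,.
\]
This is $o(N)$, by \eqref{F} and the independence of $\W_k$. Finally,
\[
\langle F_k,V_k\rangle_*-\frac12\langle F_k,F_k\rangle_*=\frac12e_k^\top V_ke_k-\frac N4\theta_k[M_k,M_k]+o(N).
\]
The terms of order $N$ cancel in \eqref{LR}, and the induction is complete.

\smallskip\noindent
{\it Step 4: Counting information.} By Step 3, the inequalities \eqref{adm2} hold with true probability tending to one. The observer can thus refuse any batch that would take the energy above $N(\mathcal E+\delta)$, and this changes the outcome with vanishing probability.

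For the same reason, $e_K^\top Q_Ke_K$ equals the dimension of $Z$ up to $o(N)$, and so does $Z^\top Q_0Z$. Hence the event
\[
\Big\{\log\frac{\phi_{Q_K}(Z-m_K)}{\phi_{Q_0}(Z)}\ge\frac N2\Big(\mathcal Y-\frac\delta2\Big)\Big\}
\]
has true probability tending to one. If $Z$ and $\mathcal O_K$ were independent, \textsc{Markov}'s inequality would bound its probability by $\exp(-\frac N2(\mathcal Y-\frac\delta2))$. The data-processing inequality, applied to this event, yields $2I(Z;\mathcal O_K)\ge N(\mathcal Y-\frac\delta2-o(1))$.

The record $\mathcal O_K$ is a function of $(U,Y)$. Given $U$, the observations depend on $Z$ only through $X$. Therefore
\[
I(X;Y\,|\,U)=I(Z;Y\,|\,U)\ge I(Z;\mathcal O_K)-I(Z;U),
\]
and \eqref{price} completes the proof.
\end{proof}

\section{A Self-Similar Plan}\label{sec5}

We fix $P$, $\beta$ and $T$ as in \eqref{norm}. Let $\rho>0$ be sufficiently small in terms of $P$, and put
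\[
\eps:=\rho^4,\qquad h:=\rho^{20},\qquad\chi:=e^{\eps h}-1,\qquad d_k:=Ne^{\eps hk}\quad(k\in\mathbb Z).
\]
The parameter $N$ need not be an integer. The constants in $O(\rho)$ and $O(\rho\eps)$ depend only on $P$.

At time $k$ there will be $\lfloor d_k\rfloor$ visible and $\lfloor\rho d_k\rfloor$ hidden coordinates in play. The hidden coordinates act as a clock. Their variance falls geometrically, which allows the Hessian in \eqref{supply} to grow on schedule. The slow arrival of new coordinates makes the recursion forget its past.

\subsection{The Recursion}

Take parameters $(\zeta,\kappa)\in[2+3\eps,4]\times[0,1]$, and let $\sigma:=\zeta h/(e^h-1)$. The state at time $k$ is a matrix
\[
\bar Q_k=\begin{pmatrix}R_k&G_k\\ G_k^\top&S_k\end{pmatrix},
\]
with the visible coordinates first. We pass from time $k$ to time $k+1$ in three moves.
\begin{enumerate}
\item[(a)] Replace $(R,G,S)$ by $(R+\kappa h\,\Id,\ G-\W',\ S+\zeta h\,\Id-\W'')$. Here $\W'$ and the symmetric matrix $\W''$ are fresh, with independent centered Gaussian entries of variances $\rho h/d_k$ and $2h(1+\delta_{ij})/(\rho d_k)$, respectively.
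\item[(b)] Add to $R$ the positive part $(\Id+GS^{-1}G^\top-R)^+$.
\item[(c)] Multiply the hidden rows and columns by $e^{-h/2}$. Then append the new coordinates, with diagonal entries $1/\beta$ if visible and $\sigma$ if hidden, and zeros elsewhere.
\end{enumerate}
A run starts at some time $-J$ from $R=\Id/\beta$, $G=0$, $S=\sigma\,\Id$. The visible block of $\bar Q^{-1}$ is $\Sigma=(R-GS^{-1}G^\top)^{-1}$. Move (b) replaces each eigenvalue $\lambda$ of $\Sigma$ by $\lambda\wedge1$.

The matrices $G_k$ and $S_k$ are not affected by (b), and $\sigma=e^{-h}(\sigma+\zeta h)$. So $S_k-\sigma\,\Id$ and $G_k$ are centered Gaussian with independent entries, and they do not depend on $(\zeta,\kappa)$. Summing geometric series, we bound the variances of their entries by
\[
\frac{1+\delta_{ij}}{(1-\eps/2)\rho d_k}\qquad\text{and}\qquad\frac{2\rho}{d_k}\,,
\]
respectively. Raising the variances of the entries can only raise the expected norm. The usual norm estimates for Gaussian matrices therefore show that, with probability tending to one,
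\begin{equation}\label{regular}
\|S_k-\sigma\,\Id\|\le2+\tfrac34\eps,\qquad\|G_k\|\le\tfrac12,\qquad\|\W'\|,\|\W''\|\le3\sqrt h
\end{equation}
over any fixed range of times. Each of these inequalities holds with a margin independent of $N$.

On the event \eqref{regular} we have $S_k\succeq(\zeta-2-\eps)\Id\succeq2\eps\,\Id$ and $0\prec\Sigma_k\preceq\Id$. The hidden block of $\bar Q_k^{-1}$ is $S_k^{-1}+S_k^{-1}G_k^\top\Sigma_kG_kS_k^{-1}$, so
\begin{equation}\label{blocks}
S_k^{-1}\preceq(\bar Q_k^{-1})_{\rm hidden}\preceq S_k^{-1}+\tfrac14S_k^{-2},\qquad\bar Q_k\succeq\eps^2\Id .
\end{equation}
The random matrix added in (a) has norm at most $6\sqrt h\le\rho\eps^2/2$. Hence, just before (b), we have $S\succeq\eps\,\Id$, $\|G\|\le1$, and
\begin{equation}\label{overshoot}
\Sigma\preceq(1+\rho)\Id .
\end{equation}

By the {\it statistics} at time $k$ we mean the following quantities, divided by $d_k$:
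\begin{itemize}
\item the traces of $\bar Q_k^{-1}$ over the visible, or the hidden, coordinates that were already in play at a time $i\le k$;
\item $\log\det\bar Q_k$;
\item the increments of the trace and of the log-determinant of the state in the next move (b).
\end{itemize}

\begin{lemma}\label{forget}
As $N\to\infty$ and then $J\to\infty$, each statistic converges in probability to a constant. This constant is continuous in $(\zeta,\kappa)$, and is unchanged when all times are shifted.
\end{lemma}

\begin{proof}
Fix $J$ and work on the event \eqref{regular}. Every matrix that occurs is built from finitely many blocks of independent Gaussian \textsc{Wigner} matrices, by sums, products, and continuous functions of symmetric matrices with spectra in fixed compact sets. It can thus be approximated in norm, uniformly in $N$, by polynomials in these \textsc{Wigner} matrices and in coordinate projections. By \textsc{Voiculescu}'s theorem \cite[Theorem 5.4.5]{AGZ}, the normalized trace of every such polynomial converges in probability to a constant. Hence so does each statistic.

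Put $E=\Id+GS^{-1}G^\top$. Move (b) replaces $R$ by $E+(R-E)^+$. Taking the positive part is the nearest-point projection onto a convex cone, so it is $1$-Lipschitz for $\|\cdot\|_2$. For two runs, therefore,
\begin{equation}\label{lip}
\|R-\tilde R\|_2\ \text{ grows in (b) by at most }\ 2\|E-\tilde E\|_2\le c\big(\|G-\tilde G\|_2+\|S-\tilde S\|_2\big).
\end{equation}
In this proof, $c$ denotes constants that depend only on $P$ and $\rho$. By \eqref{blocks} and \eqref{lip}, the statistics at time $k$ are $c\,d_k^{-1/2}$-Lipschitz functions of the state and of the matrix added in (a). A change in $(\zeta,\kappa)$ alters each move by a proportional multiple of $\sqrt{d_k}$. So for fixed $J$ the limits are continuous in $(\zeta,\kappa)$.

Now compare the runs started at $-J$ and at $-J-1$, driven by the same noises. At time $-J$ they differ by at most $c\sqrt{d_{-J}}$. At each later step, the differences of their $G$-blocks and $S$-blocks are multiplied by $e^{-h/2}$ and $e^{-h}$. Summing \eqref{lip}, we see that the states differ by at most $c\sqrt{d_{-J}}$ at all later times. The statistics at time $k$ thus differ by at most $c\,e^{-\eps h(J+k)/2}$. This is summable in $J$, uniformly in $(\zeta,\kappa)$, which gives convergence and continuity.

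Finally, a shift of time by one unit amounts to replacing $N$ by $Ne^{\eps h}$ and $J$ by $J+1$.
\end{proof}

From now on we let $J$ tend to infinity with $N$, so slowly that the finitely many statements we need hold in probability. We denote by $\omega$, $\rho\nu$ and $\ell$ the limits of
\[
d_k^{-1}\tr\Sigma_k,\qquad d_k^{-1}\tr(\bar Q_k^{-1})_{\rm hidden},\qquad d_k^{-1}\log\det\bar Q_k .
\]
Thus $\omega\le1$ and $\nu$ are the average variances of a visible and of a hidden coordinate.

\subsection{Choice of the Parameters}

Consider two groups, visible and hidden, with $d_k$ in the role of $N$ and $M=(\omega,\rho\nu)$. The noise in move (a) has $\theta^{\rm vh}=\rho h$, $\theta^{\rm hh}=2h/\rho$ and $\theta^{\rm vv}=0$. The move is therefore of the form treated in Lemma \ref{noise} precisely when
\begin{equation}\label{fixed}
\zeta=2\nu+\rho\omega,\qquad\kappa=\rho^2\nu .
\end{equation}
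In that case, it increases $d_k^{-1}\log\det\bar Q$ in the limit by $hc_0$, where
\[
c_0:=\rho\nu^2+\rho^2\nu\omega .
\]

\begin{proposition}\label{fp}
There is a pair $(\zeta,\kappa)$ that satisfies \eqref{fixed}, with $\frac14\le\nu\le2$ and $\omega\le7\rho$. For this pair, in the limit and after division by $d_k$, move (b) increases the trace of the state by at most $\chi\beta$, and its log-determinant by at least $\chi(\beta-8\rho)$.
\end{proposition}

\begin{proof}
Send $(\zeta,\kappa)$ to the point of the rectangle $[2+3\eps,4]\times[0,1]$ nearest to $(2\nu+\rho\omega,\ \rho^2\nu)$. This map is continuous by Lemma \ref{forget}, so it has a fixed point by \textsc{Brouwer}'s theorem. We work at that point.

If $\zeta=4$, then \eqref{blocks} gives $\nu\le1$, so $2\nu+\rho\omega<4$ and the point is not fixed. Hence
\[
\zeta=\max\{2+3\eps,\ 2\nu+\rho\omega\}<4,\qquad\nu\le2,\qquad\kappa=\rho^2\nu .
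\]
The average eigenvalue of $S_k$ tends to $\sigma\le4$. By \eqref{blocks} and \textsc{Jensen}'s inequality, $\nu\ge\frac14$.

Next we bound $\omega$. The matrix $R_k$ dominates the diagonal matrix with entry $1+\kappa hi$ at each coordinate that has been in play for $i$ steps. The proportion of coordinates with $hi<\rho^{-3}$ is asymptotically at most $\eps(\rho^{-3}+h)\le2\rho$. For the other coordinates, $(1+\kappa hi)^{-1}\le4\rho$. Moreover, $\Sigma_k-R_k^{-1}$ lies between $0$ and $\Id$ and has rank at most $\rho d_k$. Altogether $\omega\le7\rho$.

We now follow one step, dividing by $d_k$ and passing to the limit. Let $x=\zeta-2\nu-\rho\omega\ge0$. Move (a) is the perturbation of Lemma \ref{noise}, followed by the addition of $xh\,\Id$ to $S$. It does not increase $\tr\Sigma$, and it preserves $\tr\Sigma$ if $x=0$. By concavity, it increases the log-determinant by at most
\[
hc_0+xh\rho\nu=\rho h(\zeta\nu-\nu^2)\le\rho h\,\zeta^2/4 .
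\]
Move (c) adds $\chi\beta$ to $\tr\Sigma$, while the whole step adds $\chi\omega$. Hence the eigenvalues $\lambda_i$ of $\Sigma$ just before (b) satisfy, in the limit,
\begin{equation}\label{drop}
d_k^{-1}\sum_i(\lambda_i-1)^+\le\chi(\beta-\omega),\qquad\text{with equality if }x=0 .
\end{equation}
Move (b) increases the log-determinant by $d_k^{-1}\sum_i\log^+\lambda_i\le\chi$. Move (c) changes it by $-\rho h+\chi(\log(1/\beta)+\rho\log\sigma)$. The whole step increases it by $\chi\ell$. Thus
\[
\chi\ell\le\rho h\big(\zeta^2/4-1\big)+\chi\big(1+\log(1/\beta)+\rho\log4\big).
\]

Suppose that $\zeta=2+3\eps$. Then $\zeta^2/4-1\le4\eps$, and since $\chi\ge\eps h$ we get $\ell\le2+\log(1/\beta)$. On the other hand, $\det\bar Q_k=\det S_k/\det\Sigma_k$. The arithmetic-geometric mean inequality for the eigenvalues of $\Sigma_k$ gives
\[
\ell\ge\rho\log\eps-\log(7\rho).
\]
For small $\rho$ these two bounds are incompatible. So $\zeta>2+3\eps$ and $x=0$, which proves \eqref{fixed}.

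Finally, move (b) increases the trace of the state by $\sum_i(1-1/\lambda_i)^+\le\sum_i(\lambda_i-1)^+$. By \eqref{overshoot}, we also have $\log^+\lambda_i\ge(\lambda_i-1)^+/(1+\rho)$. The last two claims follow from equality in \eqref{drop}.
\end{proof}

\subsection{The Plan}\label{theplan}

We keep the parameters of Proposition \ref{fp}, and choose $K$ so that $g:=e^{\eps hK}\ge1/\eps$. By \textsc{Fubini}'s theorem we can fix, for each $N$, a realization of the noises before time $0$ for which the following remain true in probability, for $0\le k\le K$: the bounds \eqref{regular} with their margins, and the convergence of the statistics. Then $\bar Q_0$ is deterministic.

{\it Cohort} $0$ consists of the coordinates in play at time $0$. For $1\le i\le K$, cohort $i$ consists of those appended on arrival at time $i$. The groups are the visible and hidden parts of the cohorts. We define $Q_k$ as the direct sum of
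\begin{itemize}
\item $\bar Q_k$, with its hidden rows and columns multiplied by $e^{hk/2}$;
\item $\Id/P$ on the visible part, and $\sigma e^{hi}\Id$ on the hidden part, of each cohort $i>k$.
\end{itemize}
Let $M_k$ be the limit of $\M(Q_k)$, and put
\[
\eta:=\frac\eps{1-\eps}\,,\qquad\lambda_k:=e^{(1-\eps)hk},\qquad\text{so that}\quad d_k=N\lambda_k^\eta .
\]
(From here on, $\lambda$ no longer denotes an eigenvalue.) For groups that belong to cohorts $0,\ldots,k$, set
\begin{equation}\label{theta}
\theta_k^{ab}=\frac{2h}\rho\,\lambda_k^{2+\eta}\ \text{ if both are hidden},\qquad
\theta_k^{ab}=\rho h\,\lambda_k\ \text{ if exactly one is hidden},
\end{equation}
and set $\theta_k^{ab}=0$ in all other cases. Let $B_k$ be the matrix added in move (b), plus $(1/\beta-1/P)$ times the projection onto the visible part of cohort $k+1$.

The entries of $M_k$ over cohorts $0,\ldots,k$ sum to $\omega\lambda_k^\eta$ on the visible groups, and to $\rho\nu/\lambda_k$ on the hidden ones. By \eqref{fixed}, the matrix $D(\theta_k,M_k)$ equals $\kappa h\,\Id$ on the former and $\zeta he^{hk}\Id$ on the latter. Hence the matrices $Q_k$ form the rehearsal of a plan \eqref{rec}.

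\begin{lemma}\label{adm}
This plan is admissible, with
\[
\mathcal E=(g-1)T,\qquad\mathcal Y=(g-1)\Big(2C(PT)-8\rho+\frac{hc_0}\chi\Big).
\]
\end{lemma}

\begin{proof}
The norms in \eqref{regular} are $O(N^{-1/2})$-Lipschitz functions of the standardized Gaussian entries. With probability tending to one, they lie below their bounds by fixed margins. By Gaussian concentration, \eqref{regular} is overwhelming.

Take for $\Gamma_k$ the matrix obtained from $Q_k$ by replacing $\bar Q_k$ with $\eps^2\Id$. On the event \eqref{regular}, the matrix inequalities in \eqref{adm1} follow from \eqref{blocks} and the sentence after it.

On the same event, \eqref{lip} shows that the statistics are $O(N^{-1/2})$-Lipschitz in the standardized entries. Extend them to Lipschitz functions on the whole space. Gaussian concentration shows that, for each $\delta>0$, it is overwhelming that they are within $\delta$ of their limits. This gives \eqref{adm1}.

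It remains to sum the contributions of the steps. In the limit, and after division by $d_k$, step $k$ has $\tr B_k$ at most $\chi(\beta+1/\beta-1/P)$. It increases $\log\det Q_k$ by at least $hc_0+\chi(\beta-8\rho+\log(P/\beta))$. Since $\sum_{k<K}\chi d_k=N(g-1)$, the inequalities \eqref{adm2} follow from \eqref{norm}.
\end{proof}

\subsection{The Price of the Plan}

The term $hc_0/\chi$ in the yield is close to $c_0/\eps$, and is very large. It is the information read off the Hessians. The next lemma shows that we need pay hardly more than this.

\begin{lemma}\label{kernel}
The plan is supplied by a series $\xi$ with $\xi(M_0)\le g\big(c_0/\eps+O(\rho)\big)$.
\end{lemma}

\begin{proof}
Put $\bar\nu:=\rho(\nu+\eps)$. For a vector $M=(M^a)$, let $\mathsf t(M)$ be the sum of its hidden entries, divided by $\bar\nu$. For $\lambda>0$, let $\mathsf x_\lambda(M)$ be the sum of its visible entries over the cohorts $i$ with $\lambda_{i-1}\le\lambda$. We claim that
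\begin{equation}\label{tx}
\mathsf t(M_k)\le\frac1{\lambda_k}\,,\qquad
\mathsf x_\lambda(M_k)\le\lambda_k^\eta\Big(\omega+2P\eps\,\frac\lambda{\lambda_k}\Big),\qquad
\mathsf x_\lambda(M_k)\le\mathsf x_\lambda(M_0)\le2P\lambda^\eta .
\end{equation}
For the first bound, the hidden cohorts in play contribute $\rho\nu/\lambda_k$ to the sum, and the later ones contribute at most $\sum_{i>k}\rho\eps h/(\sigma\lambda_i)\le\rho\eps/\lambda_k$. For the other two, the cohorts counted in $\mathsf x_\lambda$ contain at most $Ne^{\eps h}\lambda^\eta$ visible coordinates. As $\omega\le P$, the third bound follows. The second follows from
\[
\mathsf x_\lambda(M_k)\le\omega\lambda_k^\eta+P\big(e^{\eps h}\lambda^\eta-\lambda_k^\eta\big)^+
\]
and the inequality $r^\eta\le1+\eta r$, applied to $r=e^{(1-\eps)h}\lambda/\lambda_k$.

Now set $\Lambda:=\lambda_K$ and
\[
c_2:=\rho\bar\nu(1+2\eps),\qquad c_1:=\frac{(1+\eps)\bar\nu^2}\rho+c_2(\omega+4P\eps),\qquad
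\pi(\ud\lambda):=\mathbf 1_{(0,\Lambda]}\frac{\ud\lambda}\lambda+10\,\bm\delta_\Lambda(\ud\lambda).
\]
Note that $c_1=c_0+O(\rho\eps)$, $c_1\ge\rho/16$ and $c_2\le3\rho^2$. We define
\begin{equation}\label{xi}
\xi(q):=\int e^{-\lambda\,\mathsf t(M_0-q)}\,\big[c_1\lambda^\eta-c_2\,\mathsf x_\lambda(M_0-q)\big]\,\pi(\ud\lambda).
\end{equation}
By \eqref{tx}, the bracket is at least $c_1\lambda^\eta/2$ at $q=0$, and hence for all $q\ge0$. The functionals $\mathsf t$ and $\mathsf x_\lambda$ are linear with non-negative coefficients, and $\mathsf x_\lambda=0$ for small $\lambda$. So $\xi$ is an everywhere convergent series with non-negative coefficients. Since $\Lambda^\eta=g$ and $c_0=O(\rho)$,
\[
\xi(M_0)=c_1g\,(1/\eta+10)\le g\big(c_0/\eps+O(\rho)\big).
\]

It remains to check \eqref{supply}. The atom of $\pi$ makes up for the missing tail, because for $0\le p\le2$ and $k\le K$,
\[
\int_\Lambda^\infty\lambda^pe^{-\lambda/\lambda_k}\ud\lambda\le\Lambda^{p+1}e^{-\Lambda/\lambda_k}\int_0^\infty(1+r)^2e^{-r}\ud r=5\,\Lambda^{p+1}e^{-\Lambda/\lambda_k}.
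\]
Let $a$ be hidden, and let $b$ be the visible part of a cohort $i\le k$. Then, by \eqref{tx},
\[
\partial_a\partial_b\xi(q_k)\ge\frac{c_2}{\bar\nu}\int_{\lambda_{i-1}}^\infty e^{-\lambda/\lambda_k}\ud\lambda
\ge\rho(1+2\eps)(\lambda_k-\lambda_{i-1})\ge\sum_{j=i}^k\rho h\lambda_j .
\]
If $a$ and $b$ are both hidden, then \eqref{tx} and $\int_0^\infty r^{1+\eta}e^{-r}\ud r\ge1$ give
\begin{align*}
\partial_a\partial_b\xi(q_k)&\ge\frac1{\bar\nu^2}\int_0^\infty\lambda e^{-\lambda/\lambda_k}\big[c_1\lambda^\eta-c_2\,\mathsf x_\lambda(M_k)\big]\ud\lambda\\
&\ge\frac{\lambda_k^{2+\eta}}{\bar\nu^2}\big[c_1-c_2(\omega+4P\eps)\big]
=\frac{1+\eps}\rho\,\lambda_k^{2+\eta}\ge\sum_{j=0}^k\frac{2h}\rho\,\lambda_j^{2+\eta}.
\end{align*}
In both displays, the last inequality sums a geometric series and uses that $h$ is much smaller than $\eps$. In view of \eqref{theta}, these are all the non-trivial cases of \eqref{supply}.
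\end{proof}

\section{Results}\label{sec6}

\subsection{The Capacity}

\begin{theorem}\label{main}
For all $P,T>0$, and with $C$ as in \eqref{C},
\[
\sup_n\,\mathcal C_n(P,T)=\lim_{n\to\infty}\mathcal C_n(P,T)=C(PT).
\]
The limit is approached by controls with $|u(\cdot)|\equiv1$ and the deterministic termination time $\tau=nT$.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{upper}. For the lower bound we assume \eqref{norm}, and use the plan of subsection \ref{theplan}. We have $h/\chi\ge1/\eps-h$, $c_0=O(\rho)$ and $g\ge1/\eps$. Lemmas \ref{adm} and \ref{kernel} therefore give
\[
\mathcal Y-\xi(M_0)\ge g\big(2C(PT)-O(\rho)\big).
\]
The visible dimension is $n=\lfloor Ng\rfloor$. The visible coordinates have variance $P$, except in cohort $0$, where their average variance tends to $\omega<P$. Apply Proposition \ref{realize} with a small $\delta$ and a large $N$. We obtain $(X,U)$ and a rule whose energy never exceeds $nT$, such that
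\[
\E|X|^2<nP,\qquad I(X;Y\,|\,U)\ge n\big(C(PT)-O(\rho)\big).
\]
For each value of $U$, the rule is a control with $|u(\cdot)|\equiv1$. We prolong it arbitrarily up to time $nT$, which cannot decrease the information.

It remains to dispense with $U$. By the law of large numbers, for all large $m$ there are values $U_1,\ldots,U_m$ such that
\[
\frac1m\sum_i\E\big[\,|X|^2\,\big|\,U=U_i\big]\le nP,\qquad
\frac1m\sum_iI(X;Y\,|\,U=U_i)\ge n\big(C(PT)-O(\rho)\big).
\]
Take as prior on $\R^{mn}$ the product of the $m$ conditional laws of $X$. Observe the blocks one after another, each with its own control. The constraints \eqref{constraints} hold, and the informations of the blocks add up. Dimensions that are not multiples of $n$ are reached by appending zero coordinates. The lower limit of $\mathcal C_n(P,T)$ is thus at least $C(PT)-O(\rho)$, and we let $\rho\downarrow0$.
\end{proof}

\begin{remark}
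Since $f_\alpha(\lambda)\le\lambda/(2\alpha)$, optimizing \eqref{up} over $\alpha$ gives an inequality in which the dimension does not appear:
\[
I(X;\F(\tau))\le\frac12\,\Big(\E|X-\E X|^2\cdot\E\int_0^\tau|u(t)|^2\ud t\Big)^{1/2}.
\]
By Theorem \ref{main} with $PT\le1$, no smaller constant than $\frac12$ works in all dimensions.
\end{remark}

\subsection{Least-Squares Estimation}

\begin{theorem}\label{ls}
For all $P,T>0$, and with $s=PT$,
\[
\inf_n\,\mathcal D_n(P,T)=\lim_{n\to\infty}\mathcal D_n(P,T)=e^{-2C(s)}=
\begin{cases}\ e^{-\sqrt s},&s\le1,\\[1mm]\ \dfrac2{e\,(1+s)}\,,&s\ge1.\end{cases}
\]
\end{theorem}

\begin{proof}
We have $I(\Theta;\F(\tau))=I(X;\F(\tau))\le nC(s)$. The rate-distortion function of a standard Gaussian variable is $\frac12\log(1/D)$, so $\mathcal D_n(P,T)\ge e^{-2C(s)}$.

Conversely, let $0<r<C(s)$. Theorem \ref{main} provides a dimension $n_0$, a prior with $\E|X|^2\le n_0P$, and a control of duration $n_0T$, whose information exceeds $n_0r$. Using this control on successive blocks defines a memoryless channel. By the coding theorem for memoryless channels with an input constraint \cite[Chapter 7]{G}, for large $n$ there are at least $e^{nr}$ points in the ball $\{|x|^2\le nP\}$ that can be told apart with maximal error probability $o(1)$.

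By the source coding theorem \cite[Chapter 9]{G}, $\Theta$ can be quantized to $e^{nr}$ points with mean-square error $e^{-2r}+o(1)$ per coordinate. These points may be taken in the ball of radius $2\sqrt n$. Let $\varphi$ send each quantization cell to its own codeword. Decoding errors add only $o(1)$ to the mean-square error per coordinate, and the conditional expectation does at least as well as the decoder. Now let $r\uparrow C(s)$.
\end{proof}

\section{Examples}\label{sec7}

We close with the two priors that are solved explicitly in \cite{EK}.

\subsection{The Gaussian Prior Distribution}

If $X\sim\mathcal N(0,P\,\Id)$, then $\Sigma(t)^{-1}=\Id/P+\int_0^tuu^\top\ud r$ for every control. Under \eqref{constraints}, formula \eqref{KZZ} and \textsc{Jensen}'s inequality give
\[
I(X;\F(\tau))=\frac12\,\E\log\det\Big(\Id+P\int_0^\tau uu^\top\ud t\Big)\le\frac n2\log(1+PT).
\]
So the prior that is optimal in \textsc{Shannon}'s problem gains nothing from control or from stopping. The reason is that the local martingale in \eqref{cov} is constant, and variance is never moved from one direction to another.

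\subsection{The Bernoulli Prior Distribution}

Let $n=1$, let $X=\pm1$ with equal probabilities, and take $u(\cdot)\equiv1$. Let $\tau$ be the first time that $|Y(\cdot)|$ reaches a level $b>0$; this is the form of the optimal rule in \cite{EK}. \textsc{Wald}'s identity and the \textsc{Bayes} rule give
\[
\E\tau=b\tanh b,\qquad I(X;\F(\tau))=b\tanh b-\log\cosh b .
\]
For $b=2$ we get $s=\E\tau\approx1.928$, and an information of about $0.603$. At this value of $s$,
\[
\tfrac12\log(1+s)\approx0.537,\qquad C_0(s)\approx0.559,\qquad C(s)\approx0.691 .
\]
Thus discretionary stopping in a single dimension already beats every deterministic design with the same $s$, in any dimension. Theorem \ref{main} does not determine $\mathcal C_n(P,T)$ for a fixed $n$, and we do not know its value even for $n=1$.

\begin{thebibliography}{99}

\bibitem{AC} \textsc{Achlioptas, D. \& Coja-Oghlan, A.} (2008) Algorithmic barriers from phase transitions. {\it Proc. 49th IEEE Symp. Foundations of Computer Science}, 793--802.

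\bibitem{AGZ} \textsc{Anderson, G.W., Guionnet, A. \& Zeitouni, O.} (2010) {\it An Introduction to Random Matrices.} Cambridge University Press.

\bibitem{ALPC} \textsc{Aras, E., Lee, K.-Y., Pananjady, A. \& Courtade, T.A.} (2019) A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors. arXiv:1902.08582.

\bibitem{ACD} \textsc{Arias-Castro, E., Cand\`es, E.J. \& Davenport, M.A.} (2013) On the fundamental limits of adaptive sensing. {\it IEEE Trans. Inform. Theory} {\bf 59}, 472--481. Section numbers refer to arXiv:1111.4646.

\bibitem{B} \textsc{Bargatin, I.} (2005) Mutual information-based approach to adaptive homodyne detection of quantum optical states. arXiv:quant-ph/0505197.

\bibitem{Bi} \textsc{Biane, P.} (1997) On the free convolution with a semi-circular distribution. {\it Indiana Univ. Math. J.} {\bf 46}, 705--718.

\bibitem{EK} \textsc{Ekstr\"om, E. \& Karatzas, I.} (2021) A sequential estimation problem with control and discretionary stopping. arXiv:2110.14366.

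\bibitem{EKV} \textsc{Ekstr\"om, E., Karatzas, I. \& Vaicenavicius, J.} (2022) Bayesian sequential least-squares estimation for the drift of a Wiener process. {\it Stochastic Process. Appl.} {\bf 145}, 335--352.

\bibitem{E} \textsc{Eldan, R.} (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\it Geom. Funct. Anal.} {\bf 23}, 532--569.

\bibitem{G} \textsc{Gallager, R.G.} (1968) {\it Information Theory and Reliable Communication.} Wiley, New York.

\bibitem{JXC} \textsc{Ji, S., Xue, Y. \& Carin, L.} (2008) Bayesian compressive sensing. {\it IEEE Trans. Signal Process.} {\bf 56}, 2346--2356.

\bibitem{KZZ} \textsc{Kadota, T.T., Zakai, M. \& Ziv, J.} (1971) Mutual information of the white Gaussian channel with and without feedback. {\it IEEE Trans. Inform. Theory} {\bf 17}, 368--371.

\bibitem{LS} \textsc{Liptser, R.S. \& Shiryaev, A.N.} (2001) {\it Statistics of Random Processes I: General Theory.} Second Edition. Springer-Verlag, Berlin.

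\bibitem{S} \textsc{Subag, E.} (2021) Following the ground states of full-RSB spherical spin glasses. {\it Comm. Pure Appl. Math.} {\bf 74}, 1021--1044.

\bibitem{TG} \textsc{Takeoka, M. \& Guha, S.} (2014) Capacity of optical communication in loss and noise with general Gaussian receivers. arXiv:1401.5132.

\end{thebibliography}
\end{document}
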